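# Stable Synchronization Patterns without Intra-Cluster Edges in Kuramoto Networks: The Role of Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a synchronization pattern is invariant in a Kuramoto network does not depend on the weights inside the clusters. We ask when the remaining parameters, namely the inter-cluster weights and the natural frequencies, can also make its synchronization manifold locally exponentially stable. For real weights and at least three clusters, not all singletons, we prove that this is possible if and only if the cluster sizes are not all equal or the total intra-cluster weight is positive. In particular, a pattern can be exponentially stable with no intra-cluster edges exactly when it has at least three clusters, not all of the same size. For unequal sizes the stabilizing weights can be chosen symmetric, and also nonnegative if there are at least four clusters. The mechanism is a third-order interaction around triangles of clusters, which we compute in closed form.

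## I. Introduction

In cluster synchronization, a network splits into groups of oscillators that share a phase, while different groups drift relative to one another. The usual explanation is that each group is held together by its internal edges. Yet the conditions for such a pattern to exist do not involve these edges. Tiberi, Favaretto, Innocenti, Bassett, and Pasqualetti [1] use this fact to enforce a prescribed pattern by modifying only the weights between clusters. Their first example even has a cluster with no internal edge.

The method of [1] makes a pattern invariant. In this paper we ask whether the same parameters can make it attracting. The answer depends on a feature that plays no role in invariance: whether the clusters have the same number of oscillators.

**Related work.** Invariance of patterns is related to external equitable partitions in [1], [2]. Menara et al. [3] and Kato and Ishii [4] prove exponential stability of the synchronization manifold for weak inter-cluster coupling or large frequency differences. Both assume that each cluster is connected by positive internal weights. Qin et al. [5] stabilize the manifold by vibrating the intra-cluster weights, again for connected clusters. Here all weights are constant, and the internal ones may be absent or repulsive.

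Synchronization of nonadjacent oscillators is known as remote synchronization. It has been obtained in stars, chains, and related graphs through phase lags or amplitude dynamics [6]–[8], neither of which is present in our model. Deriving an effective coupling between such oscillators by a higher-order expansion is an idea found in [8], and higher-order averaging is classical [9]. Our impossibility result is analogous to Meerkov's negative-trace condition for vibrational stabilization [10]. We show that a condition of this kind is binding for equal cluster sizes, and that it disappears when there are three or more clusters of unequal sizes.

**Paper contributions.** Consider $n$ oscillators in $m<n$ clusters, with total intra-cluster weight $W$. First, we show that the convergence rate is at most $W/(n-m)$ if the clusters have equal sizes or interact in a bipartite way. This holds for all coupling strengths and frequencies. Second, we derive a stability test for weak coupling and nonresonant frequencies that does not require connected clusters. Third, for $m\ge3$ we determine the supremum of the rates that can be achieved by choosing real inter-cluster weights and natural frequencies. It is infinite for unequal sizes, and it equals $W/(n-m)$ for equal sizes and $W>0$.

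**Paper organization.** Section II introduces the model and its linearization. Section III proves the rate bound and the stability test. Section IV solves the stabilization problem, and Section V lists the remaining questions.

## II. Problem setup and preliminary notions

Consider the oscillators

$$
\dot\theta_i=\nu_i+\sum_{j=1}^n a_{ij}\sin(\theta_j-\theta_i),\qquad \theta\in\mathbb T^n,
$$

where $A=[a_{ij}]$ is real with zero diagonal. Fix a partition $\mathcal P=\{\mathcal P_1,\dots,\mathcal P_m\}$ with $1<m<n$, and put $n_\ell=|\mathcal P_\ell|$ and $d_\ell=n_\ell-1$. Let $A_{\ell z}$ be the corresponding blocks of $A$. Write $A=A^{\rm in}+\bar A$, where $A^{\rm in}$ contains the diagonal blocks, and let $W$ be the sum of the entries of $A^{\rm in}$. The synchronization manifold is

$$
\mathcal S=\{\theta:\ \theta_i=\theta_j\text{ whenever $i$ and $j$ lie in the same cluster}\}.
$$

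**Definition 1 (Exponential stability).** The manifold $\mathcal S$ is *exponentially stable with rate* $\gamma>0$ if there are $c,\delta>0$ such that $\operatorname{dist}(\theta(0),\mathcal S)<\delta$ implies

$$
\operatorname{dist}(\theta(t),\mathcal S)\le ce^{-\gamma t}\operatorname{dist}(\theta(0),\mathcal S)\qquad\text{for all }t\ge0 .
$$

This is the notion used in [3]–[5]. It implies that $\mathcal S$ is invariant, which is equivalent to the conditions of [1]:

- (C1) for $\ell\ne z$, all rows of $A_{\ell z}$ have the same sum $b_{\ell z}$;
- (C2) all oscillators in $\mathcal P_\ell$ have the same natural frequency $\omega_\ell$.

The equivalence holds because the functions $1$ and $\sin(\varphi_z-\varphi_\ell)$, $z\neq\ell$, are linearly independent on $\mathbb T^m$. We assume (C1) and (C2) from now on.

Let the columns of $U_\ell\in\mathbb R^{n_\ell\times d_\ell}$ be an orthonormal basis of $\mathbf 1^\perp$. Near $\mathcal S$, write the phases in $\mathcal P_\ell$ as $\varphi_\ell\mathbf 1+U_\ell x_\ell$, so that $\operatorname{dist}(\theta,\mathcal S)=\|x\|$. Define the block selectors $E_\ell$ by $E_\ell x=x_\ell$, and set $C_{\ell z}=U_\ell^{\mathsf T}A_{\ell z}U_z$. Blocks associated with singletons are empty. Taylor expansion gives

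$$
\dot\varphi=\omega+f(\varphi)+O(\|x\|),\qquad \dot x=(J(\varphi)-L)x+O(\|x\|^2), \tag{1}
$$

where

$$
f_\ell=\sum_{z\ne\ell}b_{\ell z}\sin(\varphi_z-\varphi_\ell),\qquad J=\sum_{\ell<z}\cos(\varphi_z-\varphi_\ell)J_{\ell z}.
$$

The matrix $J_{\ell z}=J_{z\ell}$ has only two nonzero block rows,

$$
E_\ell J_{\ell z}=C_{\ell z}E_z-b_{\ell z}E_\ell,\qquad E_zJ_{\ell z}=C_{z\ell}E_\ell-b_{z\ell}E_z .
$$

The matrix $L$ is block diagonal with blocks $L_\ell=U_\ell^{\mathsf T}(\operatorname{diag}(A_{\ell\ell}\mathbf 1)-A_{\ell\ell})U_\ell$. Since a Laplacian annihilates $\mathbf 1$, we have $\operatorname{tr}L=W$. Arbitrary values of $b_{\ell z}$ and $C_{\ell z}$ are realized by

$$
A_{\ell z}=\frac{b_{\ell z}}{n_z}\mathbf 1\mathbf 1^{\mathsf T}+U_\ell C_{\ell z}U_z^{\mathsf T}. \tag{2}
$$

Finally, let $\Phi(t)$ be the transition matrix of $\dot x=(J(\varphi(t))-L)x$ along a solution of $\dot\varphi=\omega+f(\varphi)$. Letting $x(0)\to0$ at fixed $t$ in Definition 1 shows that exponential stability with rate $\gamma$ implies

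$$
\|\Phi(t)\|\le ce^{-\gamma t}\qquad\text{for all }t\ge0\text{ and all }\varphi(0). \tag{3}
$$

## III. Conditions for stable cluster synchronization

We begin with two situations in which the inter-cluster weights cannot compensate for a lack of internal coupling.

**Theorem 3.1 (Bound on the convergence rate).** Assume one of the following:

1. all clusters have the same size;
2. the clusters can be colored with two colors so that $b_{\ell z}=0$ for distinct clusters of the same color. This always holds when $m=2$.

If $\mathcal S$ is exponentially stable with rate $\gamma$, then $\gamma\le W/(n-m)$.

*Proof.* We claim that for each $t>0$ some solution of $\dot\varphi=\omega+f(\varphi)$ satisfies

$$
\int_0^t\operatorname{tr}J(\varphi(s))\,ds\ge0 . \tag{4}
$$

Notice that

$$
\operatorname{tr}J=-\sum_\ell d_\ell\sum_{z\ne\ell}b_{\ell z}\cos(\varphi_z-\varphi_\ell)=\sum_\ell d_\ell\frac{\partial f_\ell}{\partial\varphi_\ell}.
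$$

In case 1, this equals $d_1\operatorname{div}f$. The time-$t$ map is a diffeomorphism of $\mathbb T^m$, so its Jacobian determinant $\exp\int_0^t\operatorname{div}f\,ds$ has mean one over the initial conditions. It is therefore at least one somewhere, which gives (4).

In case 2, let $\chi$ be the indicator vector of one color, and let $\rho(\varphi)=\pi\chi-\varphi$. Then $f\circ\rho=f$ and $(\operatorname{tr}J)\circ\rho=-\operatorname{tr}J$. If $\varphi(s)$ is a solution, so is $\rho(\varphi(t-s))$, and the two solutions give opposite values of the integral. One of them satisfies (4).

Along a solution satisfying (4), Liouville's formula and (3) give

$$
e^{-Wt}\le\det\Phi(t)\le c^{n-m}e^{-(n-m)\gamma t}.
$$

Letting $t\to\infty$ proves the bound. ∎

Outside these two situations, triangles of clusters can produce contraction. The following matrix describes their effect.

**Definition 2 (Triangle matrix).** Let $\omega_1,\dots,\omega_m$ be distinct. The *triangle matrix* $M\in\mathbb R^{(n-m)\times(n-m)}$ is a sum of contributions, one for each unordered triple of clusters. For a triple labeled $\{1,2,3\}$, put

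$$
\kappa_1=\frac1{(\omega_1-\omega_2)(\omega_1-\omega_3)},
$$

and define $\kappa_2,\kappa_3$ by permuting the labels, so that $\kappa_1+\kappa_2+\kappa_3=0$. The triple contributes

$$
\begin{aligned}
\text{to }M_{11}:&\quad \frac{\kappa_1}{4}\big[(b_{12}b_{23}b_{31}+b_{13}b_{32}b_{21})I-C_{12}C_{23}C_{31}-C_{13}C_{32}C_{21}\big],\\
\text{to }M_{12}:&\quad \frac{\kappa_2}{2}\big[b_{12}C_{13}C_{32}-b_{13}b_{32}C_{12}\big].
\end{aligned}\tag{5}
$$

Its contributions to the other blocks indexed by the triple are obtained by permuting the labels. It contributes nothing to the remaining blocks.

We call $\omega$ *nonresonant* if $k\cdot\omega\ne0$ for all $k\in\mathbb Z^m$ with $\sum_\ell k_\ell=0$ and $0<\|k\|_1\le6$. This excludes finitely many hyperplanes.

**Theorem 3.2 (Stability at weak coupling).** Let $\omega$ be nonresonant, and let $L$ and $M$ be computed from $A^{\rm in}$ and $\bar A$. Consider the network with weights $\varepsilon^3A^{\rm in}+\varepsilon\bar A$. For all sufficiently small $\varepsilon>0$:

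1. if $M-L+\gamma I$ is Hurwitz for a given $\gamma>0$, then $\mathcal S$ is exponentially stable with rate $\varepsilon^3\gamma$;
2. if $M-L$ has an eigenvalue with positive real part, then $\mathcal S$ is not exponentially stable.

*Proof. (Change of coordinates.)* Let $D=\omega\cdot\nabla$ and $F=f\cdot\nabla$, and let $\langle\cdot\rangle$ denote the mean over $\mathbb T^m$. Put

$$
c_{\ell z}=\cos(\varphi_z-\varphi_\ell),\qquad s_{\ell z}=\frac{\sin(\varphi_z-\varphi_\ell)}{\omega_z-\omega_\ell}.
$$

Both are symmetric in their indices, and $Ds_{\ell z}=c_{\ell z}$. Thus $T_1=\sum_{\ell<z}s_{\ell z}J_{\ell z}$ satisfies $DT_1=J$. Choose matrix trigonometric polynomials $T_2,T_3$ of mean zero with

$$
DT_2=JT_1-FT_1,\qquad DT_3=JT_2-FT_2-M',\qquad M'=\langle JT_2-FT_2\rangle .
$$

The first right-hand side is odd in $\varphi$, so both have mean zero. Their Fourier modes are sums of at most three differences of coordinate vectors. By nonresonance, both equations can therefore be solved mode by mode.

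Substitute $x=(I+\varepsilon T_1+\varepsilon^2T_2+\varepsilon^3T_3)\tilde x$ in (1), with $f,J,L$ replaced by $\varepsilon f,\varepsilon J,\varepsilon^3L$. Uniformly in $\varphi$, we obtain

$$
\dot{\tilde x}=\varepsilon^3\big(M'-L+O(\varepsilon)\big)\tilde x+O(\|\tilde x\|^2). \tag{6}
$$

*(Proof that $M'=M$.)* Let $Q_{\ell z}=(b_{\ell z}+b_{z\ell})I-J_{\ell z}$, so that $J+(\operatorname{div}f)I=-D\sum_{\ell<z} s_{\ell z}Q_{\ell z}$. Two integrations by parts give

$$
M'=\big\langle (J+(\operatorname{div}f)I)T_2\big\rangle=\Big\langle\Big(\sum_{\ell<z}s_{\ell z}Q_{\ell z}\Big)DT_2\Big\rangle ,
$$

where

$$
DT_2=\sum_{\ell<z}c_{\ell z}J_{\ell z}\Big(T_1-\frac{f_z-f_\ell}{\omega_z-\omega_\ell}I\Big),\qquad f_z=\sum_{r\neq z}b_{zr}(\omega_r-\omega_z)s_{zr}.
$$

Each term contains a product of two functions $s$ and one function $c$. Its mean is zero unless the three index pairs form a triangle, and $\langle s_{13}c_{12}s_{23}\rangle=\kappa_3/4$. Since $\kappa_3(\omega_3-\omega_2)/(\omega_2-\omega_1)=\kappa_1$, the matrix $4M'$ is a sum over ordered triples, in which $(1,2,3)$ contributes

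$$
Q_{13}Z,\qquad Z=J_{12}(\kappa_3J_{23}-\kappa_1b_{23}I).
$$

Using $\kappa_1+\kappa_2+\kappa_3=0$, we find that the only nonzero block rows of $Z$ are $E_1Z=\Gamma_{123}$ and $E_2Z=-\Lambda_2$, where

$$
\begin{aligned}
\Gamma_{123}&=\kappa_1b_{12}b_{23}E_1+\kappa_2b_{23}C_{12}E_2+\kappa_3C_{12}C_{23}E_3,\\
\Lambda_2&=\kappa_1b_{23}C_{21}E_1+\kappa_2b_{21}b_{23}E_2+\kappa_3b_{21}C_{23}E_3 .
\end{aligned}
$$

Hence block rows $1,2,3$ of $Q_{13}Z$ are

$$
(2b_{13}+b_{31})\Gamma_{123},\qquad -(b_{13}+b_{31})\Lambda_2,\qquad -C_{31}\Gamma_{123},
$$

and the other rows vanish. Summing over the six orderings of the triple, block row $1$ becomes

$$
(2b_{13}+b_{31})\Gamma_{123}+(2b_{12}+b_{21})\Gamma_{132}-2(b_{23}+b_{32})\Lambda_1-C_{12}\Gamma_{231}-C_{13}\Gamma_{321}.
$$

The coefficients of $E_1$ and $E_2$ are, respectively,

$$
\kappa_1\big[\big((2b_{13}+b_{31})b_{12}b_{23}+(2b_{12}+b_{21})b_{13}b_{32}-2(b_{23}+b_{32})b_{12}b_{13}\big)I-C_{12}C_{23}C_{31}-C_{13}C_{32}C_{21}\big],
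$$

$$
\kappa_2\big[\big((2b_{13}+b_{31})b_{23}-2(b_{23}+b_{32})b_{13}-b_{23}b_{31}\big)C_{12}+2b_{12}C_{13}C_{32}\big].
$$

These are four times the expressions in (5), so $M'=M$.

*(Stability.)* In case 1, there is a positive definite quadratic form $V$ with $\dot V\le-2\gamma V-\|\tilde x\|^2$ along $\dot{\tilde x}=(M-L)\tilde x$. Take $\varepsilon$ small, and then $\|\tilde x\|$ small. Along (6) we get $\dot V\le-2\varepsilon^3\gamma V$, which proves the claim.

In case 2, choose $\gamma'>0$ so that $M-L-\gamma'I$ has an eigenvalue with positive real part and none on the imaginary axis. Lyapunov equations on its stable and unstable subspaces give a quadratic form $V$, positive somewhere, with $\dot V\ge2\gamma'V+\|\tilde x\|^2$ along $\dot{\tilde x}=(M-L)\tilde x$. For small $\varepsilon$, the linear part of (6) then satisfies $\dot V\ge2\varepsilon^3\gamma'V$. It has an unbounded solution, so (3) fails. ∎

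For undirected networks the triangle matrix simplifies.

**Corollary 3.3 (Undirected networks).** Given scalars $w_{\ell z}=w_{z\ell}$ and matrices $G_{\ell z}=G_{z\ell}^{\mathsf T}\in\mathbb R^{d_\ell\times d_z}$, let

$$
A_{\ell z}=w_{\ell z}\Big(\frac{\mathbf 1\mathbf 1^{\mathsf T}}{\sqrt{n_\ell n_z}}+U_\ell G_{\ell z}U_z^{\mathsf T}\Big),\qquad \ell\neq z .
$$

Then $\bar A$ is symmetric and satisfies (C1). All entries of $A_{\ell z}$ are positive if $w_{\ell z}>0$ and $\|G_{\ell z}\|_2<1/n$. Moreover, $M$ is similar to the matrix $\hat M$ to which the triple $\{1,2,3\}$ contributes

$$
\begin{aligned}
\text{to }\hat M_{11}:&\quad \mu_1\big[I-\tfrac12(G_{12}G_{23}G_{31}+G_{13}G_{32}G_{21})\big],\\
\text{to }\hat M_{12}:&\quad \mu_2\,[G_{13}G_{32}-G_{12}],
\end{aligned}\tag{7}
$$

where $\mu_\ell=\kappa_\ell w_{12}w_{23}w_{31}/2$.

*Proof.* The entries of $U_\ell G_{\ell z}U_z^{\mathsf T}$ have modulus at most $\|G_{\ell z}\|_2$, which gives positivity. We have $b_{\ell z}=w_{\ell z}\sqrt{n_z/n_\ell}$ and $C_{\ell z}=w_{\ell z}G_{\ell z}$. Substitute these in (5) and use the coordinates $\sqrt{n_\ell}\,x_\ell$. ∎

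**Example 1 (Two hubs).** Let $\mathcal P_1$ and $\mathcal P_2$ be single adjacent oscillators. Join every other oscillator to these two only, and give all edges weight $\varepsilon$. Then $M$ is block diagonal, with

$$
M_{\ell\ell}=\frac{n_\ell}{2(\omega_\ell-\omega_1)(\omega_\ell-\omega_2)}\,I,\qquad \ell\ge3 .
$$

Thus, for nonresonant $\omega$ and small $\varepsilon$, the pattern is exponentially stable if all other frequencies lie between those of the hubs. If the edge between the hubs is deleted, Theorem 3.1 rules out exponential stability for every $\varepsilon$ and $\omega$.

**Remark 1 (Role of the sizes).** By (5), the triple $\{1,2,3\}$ contributes

$$
\tfrac14(b_{12}b_{23}b_{31}+b_{13}b_{32}b_{21})(\kappa_1n_1+\kappa_2n_2+\kappa_3n_3)
$$

to $\operatorname{tr}M$. A triangle with positive uniform blocks contracts the cluster of intermediate frequency and expands the other two, at rates that sum to zero. The trace is nevertheless negative if the contracted cluster is strictly the largest. To stabilize the pattern, this surplus must be passed on to the expanding clusters.

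## IV. Control of stability through inter-cluster weights

We now fix the partition and $A^{\rm in}$, and treat $\bar A$ and $\omega$ as design parameters.

**Theorem 4.1 (Stabilization through inter-cluster weights).** Let $3\le m<n$, let the intra-cluster weights be arbitrary real numbers, and let $\gamma>0$.

1. Suppose the cluster sizes are not all equal. Then there are natural frequencies and symmetric inter-cluster weights for which $\mathcal S$ is exponentially stable with rate $\gamma$. If $m\ge4$, these weights can be chosen nonnegative.
2. Suppose the cluster sizes are all equal. Then natural frequencies and real inter-cluster weights giving rate $\gamma$ exist if $\gamma<W/(n-m)$, and do not exist if $\gamma>W/(n-m)$.

The networks constructed are strongly connected, and distinct clusters have different instantaneous frequencies at every point of $\mathcal S$.

*Proof. (Reduction.)* The nonexistence claim is Theorem 3.1. For the existence claims, it suffices to find a strongly connected $\bar A$ and distinct frequencies such that $M-L+\gamma I$ is Hurwitz. Indeed, this property survives a small perturbation that makes $\omega$ nonresonant. By Theorem 3.2 and a rescaling of time, the weights $A^{\rm in}+\varepsilon^{-2}\bar A$ and frequencies $\varepsilon^{-3}\omega$ then give rate $\gamma$. The instantaneous frequencies $\varepsilon^{-3}(\omega_\ell+\varepsilon f_\ell)$ are distinct for small $\varepsilon$.

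For statement 1 it even suffices to make $\hat M$ Hurwitz. Replacing $\bar A$ by $h\bar A$ replaces $M$ by $h^3M$, which dominates $L-\gamma I$ for large $h$. We use the networks of Corollary 3.3, and write $I_{p,q}$ for the first $q$ columns of the $p\times p$ identity matrix.

*(Unequal sizes, $m\ge4$.)* Label the clusters so that $d_1<d_2$ and $d_4\le d_3$. We first treat these four clusters alone. Fix $p\in(0,1/n)$, distinct numbers $q_1,\dots,q_{d_4}\in(0,1/n)$, and $\eta=1/n^2$. Let $e$ be the last coordinate vector of $\mathbb R^{d_2}$, and set

$$
G_{21}=pI_{d_2,d_1},\qquad G_{34}=I_{d_3,d_4}\operatorname{diag}(q_i),\qquad G_{24}=\eta\,e\mathbf 1^{\mathsf T},\qquad G_{13}=0,\quad G_{23}=0,\quad G_{14}=0 .
$$

All these matrices have norm less than $1/n$. Choose $R>0$ so large that

$$
(R+2)p^2>2,\qquad k_i:=(R+1)q_i^2-1>0\quad\text{for all }i .
$$

Take frequencies with $\omega_2-\omega_1=1/2$, $\omega_3-\omega_2=1/R$, and $\omega_4-\omega_3=1$. For a parameter $\sigma$ near $1$, let

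$$
w_{12}=w_{23}=w_{34}=1,\qquad w_{13}=2\sigma(\omega_3-\omega_1),\qquad w_{24}=2(\omega_4-\omega_2),\qquad w_{14}=0 .
$$

Only two triples contribute to (7). The triple $\{1,2,3\}$ has $\mu=\sigma(2,-R-2,R)$, and the triple $\{2,3,4\}$ has $\mu=(R,-R-1,1)$. The system $\dot x=\hat Mx$ splits into decoupled parts of three kinds.

(a) For $i\le d_1$, the $i$-th coordinates of $x_1$ and $x_2$ evolve with matrix

$$
\begin{bmatrix}2\sigma&\sigma(R+2)p\\-2\sigma p&R-\sigma(R+2)\end{bmatrix}.
$$

Its trace is $R(1-\sigma)$, and its determinant at $\sigma=1$ is $2(R+2)p^2-4>0$. It is Hurwitz for $\sigma$ slightly larger than $1$.

(b) Let $\xi$ be the last coordinate of $x_2$, which is not used in (a) because $d_1<d_2$. For $i\le d_4$, let $u_i$ and $v_i$ be the $i$-th coordinates of $x_3$ and $x_4$, and put $y_i=v_i+(R+1)q_iu_i$. At $\sigma=1$,

$$
\dot\xi=-2\xi-\eta\sum_iy_i,\qquad \dot u_i=-u_i-q_iv_i+R\eta q_i\xi,\qquad \dot v_i=y_i-R\eta\xi .
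$$

Consequently $\dot y_i=-k_iv_i+R\eta k_i\xi$. Suppose this part has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. By conjugation we may assume $\operatorname{Im}s\ge0$. An eigenvector satisfies

$$
(s^2+k_i)y_i=R\eta k_i(s+1)\xi .
$$

If $\xi=0$, at most one $y_i$ is nonzero, since the $k_i$ are distinct. But then $\sum_iy_i=0$ gives $y=0$, and in turn $v=0$ and $u=0$. Hence $\xi\ne0$. It follows that $s^2+k_i\ne0$ for all $i$, and that

$$
\frac{s+2}{s+1}+R\eta^2\sum_i\frac{k_i}{s^2+k_i}=0 .
$$

If $s$ is real, all terms are positive. If $\operatorname{Im}s>0$, the first term has negative imaginary part and the others have nonpositive imaginary part. Both cases are impossible, so this part is Hurwitz at $\sigma=1$.

(c) The remaining coordinates of $x_2$ and $x_3$ are decoupled, with eigenvalues $-2$ and $-1$ at $\sigma=1$.

By continuity, all parts are Hurwitz for some $\sigma>1$.

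Now add the clusters $\ell\ge5$, with distinct frequencies in $(\omega_1,\omega_2)$. Set $w_{\ell1}=w_{\ell2}=\zeta>0$, and set all other $w_{\ell z}$ and all $G_{\ell z}$ to zero. By (7), each new cluster has the decoupled Hurwitz block

$$
\frac{\zeta^2}{2(\omega_\ell-\omega_1)(\omega_\ell-\omega_2)}\,I .
$$

The matrix of the first four clusters changes by $O(\zeta^2)$, so $\hat M$ is Hurwitz for small $\zeta$. By Corollary 3.3, every block with $w_{\ell z}>0$ has positive entries. Thus $\bar A$ is nonnegative and its graph is connected.

*(Unequal sizes, $m=3$.)* Label the clusters so that $d_1\le d_2\le d_3$; then $d_1<d_3$. Take $\omega=(-1,1,0)$, $w_{12}=4$, and $w_{13}=w_{23}=1$, so that $\mu=(1,1,-2)$. Set

$$
G_{12}=0,\qquad G_{31}=\sigma X,\qquad G_{32}=Y,\qquad X=I_{d_3,d_1}.
$$

Here $Y$ has orthogonal columns of distinct lengths greater than one, and no zero in its last row. Such a matrix is obtained by scaling $d_2$ columns of an orthogonal matrix whose last row is constant. The graph is connected, because $A_{12}$ has positive entries and $b_{31}\ne0$.

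By (7), $\hat M=S_\sigma K$, which is similar to $KS_\sigma$, where

$$
K=\operatorname{diag}(I,I,-2I),\qquad
S_\sigma=\begin{bmatrix}I&\sigma X^{\mathsf T}Y&-\sigma X^{\mathsf T}\\ \sigma Y^{\mathsf T}X&I&-Y^{\mathsf T}\\-\sigma X&-Y&I\end{bmatrix}.
$$

Put $u=x_3-Xx_1$ and $B=2I-XX^{\mathsf T}$. The system $\dot x=KS_1x$ becomes

$$
\dot x_1=-X^{\mathsf T}(u-Yx_2),\qquad \dot x_2=x_2-Y^{\mathsf T}u,\qquad \dot u=-B(u-Yx_2).
$$

We show that the subsystem $(x_2,u)$ is Hurwitz. Suppose it has an eigenvalue $s$ with $\operatorname{Re}s\ge0$ and $\operatorname{Im}s\ge0$. An eigenvector satisfies $u=(sI+B)^{-1}BYx_2$, so we may normalize $\|x_2\|=1$. Let $\alpha$ be the squared norm of the first $d_1$ coordinates of $Yx_2$, and $\beta$ that of the others. Then $\alpha+\beta>1$. Multiplying the equation for $x_2$ by $(s+1)x_2^*$ gives

$$
s^2-1+\alpha+2\beta\,\frac{s+1}{s+2}=0 .
$$

For real $s\ge0$, the left side is at least $\alpha+\beta-1>0$. For $\operatorname{Im}s>0$, taking imaginary parts forces $\beta=0$. Then $u=Yx_2/(s+1)$ and $Y^{\mathsf T}Yx_2=(1-s^2)x_2$, so $x_2$ is a multiple of a coordinate vector. The last entry of $Yx_2$ is therefore nonzero, contradicting $\beta=0$.

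Thus all eigenvalues of $KS_1$ have negative real part, except for a semisimple zero eigenvalue of multiplicity $d_1$. Its right eigenspace is spanned by the columns of $\Xi=[I\ \ 0\ \ X^{\mathsf T}]^{\mathsf T}$, and its left eigenspace by the rows of $\Xi^{\mathsf T}K^{-1}$. By first-order perturbation of a semisimple eigenvalue [11, Ch. II], the eigenvalues of $KS_\sigma$ near zero are $(\sigma-1)\lambda+o(\sigma-1)$, where $\lambda$ ranges over the eigenvalues of

$$
(\Xi^{\mathsf T}K^{-1}\Xi)^{-1}\,\Xi^{\mathsf T}\frac{dS_\sigma}{d\sigma}\,\Xi=(\tfrac12I)^{-1}(-2I)=-4I .
$$

Hence $\hat M$ is Hurwitz for $\sigma$ slightly larger than $1$. This completes statement 1.

*(Equal sizes.)* Let $\gamma<\gamma_*:=W/(n-m)$. We first construct a matrix $N$ with zero diagonal blocks such that every eigenvalue of $N-L$ equals $-\gamma_*$.

The matrix $P=m\gamma_*I-\sum_\ell L_\ell$ has trace zero. It therefore has zero diagonal in some orthonormal basis: choose a unit vector $v$ with $v^{\mathsf T}Pv=0$, and repeat on $v^\perp$. Splitting $P$ into its strictly upper and lower triangular parts in that basis shows that it is a sum of two nilpotent matrices. Hence we can write

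$$
-\sum_\ell L_\ell=\sum_\ell H_\ell ,
$$

where each $H_\ell+\gamma_*I$ is nilpotent.

Let $H$ be block upper bidiagonal, with diagonal blocks $H_\ell$ and identity blocks above them. Put $\Theta_\ell=\sum_{j\le\ell}(H_j+L_j)$, so that $\Theta_0=\Theta_m=0$. Let $\Theta$ have the blocks $\Theta_\ell$ in positions $(\ell+1,\ell)$ and zeros elsewhere. The diagonal blocks of $(I+\Theta)H(I+\Theta)^{-1}$ are

$$
H_\ell+\Theta_{\ell-1}-\Theta_\ell=-L_\ell .
$$

So $N=L+(I+\Theta)H(I+\Theta)^{-1}$ has the required properties.

It remains to approximate $N$ by a triangle matrix. Choose $\omega_1,\dots,\omega_m$ linearly independent over $\mathbb Q$. Since $m\ge3$, the numbers

$$
g_{\ell z}=-\frac12\sum_{r\ne\ell,z}\frac{\omega_r-\omega_\ell}{\omega_z-\omega_\ell}
$$

are nonzero. Define the weights by (2), with

$$
b_{\ell z}=h(\omega_z-\omega_\ell),\qquad C_{\ell z}=\frac{N_{\ell z}}{h^2g_{\ell z}} .
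$$

In (5), the terms cubic in $b$ cancel because $b$ is antisymmetric. The terms linear in $C$ sum to $N$, and the other terms are $O(h^{-3})$. Therefore $M-L+\gamma I$ is Hurwitz for large $h$. All inter-cluster weights are nonzero for large $h$, so the network is strongly connected. ∎

Without internal edges, the criterion involves only the partition.

**Corollary 4.2 (Patterns without intra-cluster edges).** Let $1<m<n$. There is a network with real weights and no intra-cluster edges for which $\mathcal S$ is exponentially stable if and only if $m\ge3$ and the cluster sizes are not all equal. In that case the network can be chosen connected and undirected, with nonnegative weights if $m\ge4$. It can also be chosen so that $\mathcal S$ remains exponentially stable when all weights are multiplied by any factor in $(0,1]$.

*Proof.* Here $L=0$ and $W=0$, so necessity follows from Theorem 3.1. For sufficiency, the proof of Theorem 4.1 gives $\bar A$ and a nonresonant $\omega$ with $M$ Hurwitz. By Theorem 3.2, the weights $\varepsilon\bar A$ are stabilizing for all $\varepsilon$ in some interval $(0,\varepsilon_0]$. ∎

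For instance, no choice of real weights and frequencies exponentially stabilizes four pairs of oscillators without an edge inside some pair. After one oscillator is added to one of the pairs, nonnegative undirected inter-cluster weights suffice.

**Remark 2 (Scope of the results).** Stability is local and refers to the whole manifold $\mathcal S$. Theorem 3.1 does not exclude convergence slower than exponential, nor attracting proper subsets of $\mathcal S$, such as complete synchronization. When $A^{\rm in}\neq0$, the weights and frequency differences in Theorem 4.1 may be large compared with $A^{\rm in}$.

## V. Conclusion

For three or more clusters, not all singletons, we have determined when real inter-cluster weights and natural frequencies can exponentially stabilize a synchronization pattern. With equal cluster sizes, this is possible exactly when $W>0$, and the supremum of the achievable rates is $W/(n-m)$. With unequal sizes, every rate is achievable for all internal weights. Three questions remain open: which patterns of three clusters can be stabilized by nonnegative weights, what the exact criterion is for two clusters with internal edges, and what can be achieved when the natural frequencies are prescribed.
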